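# When Correct Prior Knowledge Hurts: The Sharp Signal Threshold of Cox Conditional Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** New prognostic biomarkers are often sought among thousands of candidates after a few have already been established. Cox conditional screening (CoxCS), due to Hong, Kang and Li, adds each candidate in turn to a Cox model containing the established biomarkers. We ask how much harm this can do when the prior knowledge is correct and the full Cox model is true. Following those authors, we measure a candidate's signal by its partial covariance with the event indicator. For $n$ subjects, $p$ covariates and event rate $\pi$, the worst-case signal threshold of CoxCS is
$$\frac{K\pi\,\{1+W((1-\pi)/(e\pi))\}}{\log\{n/\max(\log p,\sqrt n)\}},$$
where $K$ bounds the standardized candidates and $W$ is Lambert's function. Above this threshold, screening succeeds with no bound on the fitted coefficients and no curvature assumption. Below it, conditioning on a single true biomarker can place $p^{1-\varepsilon}$ noise variables ahead of an active one, even with independent covariates. In the same models, marginal screening needs a signal of only order $\sqrt{\log(np)/n}$. Correct prior knowledge can therefore raise the required sample size exponentially. Capping the residuals removes this cost.

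## 1 Introduction

Genomic survival studies record far more covariates than patients, so their analysis usually begins with screening. Sure independence screening (Fan and Lv, 2008) and its versions for the Cox model (Fan, Feng and Wu, 2010; Zhao and Li, 2012) examine one covariate at a time. They can miss a covariate whose effect is masked by others. Building on Barut, Fan and Verhasselt (2016), Hong, Kang and Li (2018), henceforth HKL, proposed keeping the known biomarkers in every fit. Their procedure, CoxCS, showed large gains in simulations. The same step underlies later sequential methods (Hong, Zheng and Li, 2019; Sanyal and Prempeh, 2026).

HKL measure the signal of a candidate by its partial covariance $\kappa$ with the event indicator. Their sure screening theorem allows $\kappa$ to decay almost as fast as $n^{-1/2}$. It also assumes fixed bounds on the true and working coefficients and a lower bound on curvature, and its constants deteriorate exponentially with the coefficient bounds. It does not say whether conditioning on a powerful biomarker is safe.

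There is reason for caution. Every screening fit omits active covariates and is therefore misspecified (Struthers and Kalbfleisch, 1986; Lin and Wei, 1989). In randomized trials, a test adjusted by a misspecified Cox model can be less powerful than the log-rank test (Kong and Slud, 1997). Other adjustments avoid this loss (Lu and Tsiatis, 2008; Ye, Shao and Yi, 2024). Long survivors with high fitted risk are also known to have unbounded influence on a Cox fit (Reid and Crépeau, 1985; Bednarski, 1993). These results concern asymptotic variances and infinitesimal contamination. As far as we know, it has not been asked whether correct prior knowledge can change the *rate* of CoxCS in a true Cox model, or how far.

We answer this question exactly. Put
$$c(\pi)=\pi\left\{1+W\!\left(\frac{1-\pi}{e\pi}\right)\right\},\qquad L=\log\frac{n}{\max(\log p,\sqrt n)},\qquad \kappa_n^*=\frac{K\,c(\pi)}{L},\tag{1}$$
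where $W(x)e^{W(x)}=x$. Theorem 1 shows that a covariate with signal above $(1+\varepsilon)\kappa_n^*$ outranks all inactive covariates. Theorem 2 shows that $(1-\varepsilon)\kappa_n^*$ is not enough. The constant is sharp throughout the range $p\to\infty$, $\log p=o(n)$. In terms of sample size, the worst case requires
$$n=A\max(\log p,A),\qquad A=\exp\{(Kc(\pi)+o(1))/\kappa\}.$$
Ignoring the known biomarker in the same models requires only $n$ of order $\kappa^{-2}\log(np)$.

The mechanism is simple. Suppose a known biomarker orders the early deaths almost perfectly, but a few patients with extreme values are protected by an undiscovered gene. The partial likelihood increases the biomarker's coefficient until those patients absorb a share of order $1/L$ of all expected deaths. Every noise variable that happens to be large in those patients then appears protective. The upper bound shows that nothing worse can happen.

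Section 2 describes the model and the screening statistics. Section 3 states the results, including a modified procedure that avoids the loss. Section 4 constructs the least favourable model, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Model

### 2.1 The Cox Model

Let $\mathbf Z=(Z_1,\dots,Z_p)^{\rm T}$, and let the survival time $T$ have hazard
$$\lambda_0(t)\exp(\boldsymbol\alpha^{\rm T}\mathbf Z),$$
where $\Lambda_0(t)=\int_0^t\lambda_0(s)\,ds$ is finite for finite $t$. The censoring time $C$ is finite and independent of $(T,\mathbf Z)$. We observe $n$ independent copies of $(X,\delta,\mathbf Z)$, where $X=\min(T,C)$ and $\delta=1(T\le C)$. The whole law may depend on $n$.

Covariate $j$ is *active* if $\alpha_j\ne0$. The set $\mathcal C$ indexes the $q$ known biomarkers, and the other covariates are *candidates*. We write $\mathbb P_n$ for the sample average, $\|f\|_n^2=\mathbb P_nf^2$ and $\hat\pi=\mathbb P_n\delta$.

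### 2.2 Cox Conditional Screening

For linear predictors $\eta=(\eta_1,\dots,\eta_n)$, the normalized log partial likelihood is the concave, nonpositive function
$$\ell(\eta)=\frac1n\sum_i\delta_i\Big\{\eta_i-\log\sum_{l:X_l\ge X_i}e^{\eta_l}\Big\}.$$
For a candidate $j$, define the concave profile
$$\ell_j(b)=\sup_{\theta\in\mathbb R^q}\ell(\theta^{\rm T}\mathbf Z_{\mathcal C}+bZ_j),$$
and let $\hat\beta_j\in[-\infty,\infty]$ be a maximizer. Up to factors common to all candidates, the three statistics of HKL are

- CS-MPLE: $|\hat\beta_j|$;
- CS-PLIK: $\sup_b\ell_j(b)-\ell_j(0)$;
- CS-Wald: $|\hat\beta_j|\{-\ell_j''(\hat\beta_j)\}^{1/2}$.

One candidate *outranks* another if its statistic is strictly larger. Marginal screening is the case $\mathcal C=\emptyset$.

## 3 Theoretical Results

### 3.1 Definitions and Basic Properties

Fix $K\ge1$.

**Definition 1.** A candidate $j$ is *regular* if $Z_j$ is an affine function of $\mathbf Z_{\mathcal C}$ plus a variable $\xi_j$ such that
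$$|\xi_j|\le K,\qquad \mathrm E(\xi_j\mid\mathbf Z_{\mathcal C})=0,\qquad \mathrm E(\xi_j^2\mid\mathbf Z_{\mathcal C})=1,$$
and, given $\mathbf Z_{\mathcal C}$, $\xi_j$ is independent of $(Z_k:k\ne j,\ \alpha_k\ne0)$. Its *signal* is $\kappa_j=\mathrm E(\xi_j\delta)$.

In the notation of HKL, $\kappa_j=\mathrm E[\mathrm{Cov}^*(Z_j,\mathrm P[\delta=1\mid\mathbf Z]\mid\mathbf Z_{\mathcal C})]$, the quantity in their Condition 2. Replacing $Z_j$ by $\xi_j$ leaves $\ell_j$ unchanged.

**Definition 2.** The Breslow estimator and the Cox–Snell residuals associated with $\eta$ are
$$\hat\Lambda(t)=\sum_{k:X_k\le t}\frac{\delta_k}{\sum_{l:X_l\ge X_k}e^{\eta_l}},\qquad R_i=e^{\eta_i}\hat\Lambda(X_i).$$

Thus $R_i$ is the fitted number of events for subject $i$. We have $\mathbb P_nR=\hat\pi$ and $n\,\partial\ell/\partial\eta_i=\delta_i-R_i$. We need two elementary facts that hold for every data set.

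**Proposition 1.** If $0<\hat\pi<1$ and $\mathbb P_n\eta(\delta-R)\ge0$, then $\mathbb P_n\{(R-1)_+\log R\}\le c(\hat\pi)$.

Since $W(x)\le x$, we have $c(\pi)\le1$. At 20% and 60% censoring, $c(\pi)$ is about $0.87$ and $0.55$.

**Proposition 2.** Let $\rho>0$ and $|\xi_i|\le K$ for all $i$. Let $\theta_b$ maximize $\ell(\theta^{\rm T}\mathbf Z_{\mathcal C}+b\xi)-\rho\|\theta\|^2$, and let $R^b$ be the residuals of this fit. Then
$$\big\|\sqrt{R^b}-\sqrt{R^0}\big\|_n\le K|b|/2 .$$

The penalty is only a device for the proof. It spares us from assuming that the unpenalized fit exists.

### 3.2 Regularity Conditions

**Condition 1.** Every inactive candidate is regular.

**Condition 2.** As $n\to\infty$, $\mathrm P(\delta=1)\to\pi\in(0,1)$, $p\to\infty$ and $\log p=o(n)$.

**Condition 3.** There is a sequence $1\le\Gamma_n=n^{o(1)}$ such that $q\le\Gamma_n$ and $\mathrm P(|\boldsymbol\alpha^{\rm T}\mathbf Z|>\Gamma_n)\le1/n$.

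Inactive candidates may depend on one another, and active candidates need not all be regular. A regular covariate can be marginally hidden through its correlation with $\mathbf Z_{\mathcal C}$.

Regularity asks more of the design than HKL do: a linear conditional mean, a constant conditional variance, and conditional independence from the other active covariates. On the other hand, we assume nothing about the working coefficients, the curvature or the probability of remaining at risk. The true log hazard ratios may grow faster than any power of $\log n$.

### 3.3 Properties on Population Level

For a regular candidate and $|b|\le1$, set
$$\mu_j(b)=\frac{\mathrm E(\xi_je^{b\xi_j}\mid\mathbf Z_{\mathcal C})}{\mathrm E(e^{b\xi_j}\mid\mathbf Z_{\mathcal C})},\qquad \zeta_j(b)=\{\xi_j-\mu_j(b)\}e^{b\xi_j}.$$
The next lemma adapts the sign argument in HKL's proof of their Theorem 1.

**Lemma 1.** We have $|\mu_j(b)-b|\le K^3b^2$. Let $f(z,x)$ be bounded and nondecreasing in $x$. If $\alpha_j>0$, then $\kappa_j\ge0$ and $\mathrm E\{\zeta_j(b)f(\mathbf Z_{\mathcal C},X)\}\le0$. If $\alpha_j=0$, both quantities vanish.

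For $\eta=\theta^{\rm T}\mathbf Z_{\mathcal C}+b\xi_j$, write $Q=e^{\theta^{\rm T}\mathbf Z_{\mathcal C}}\hat\Lambda(X)$, so that $R=e^{b\xi_j}Q$. Since $\xi_jR=\mu_j(b)R+\zeta_j(b)Q$, the score for $b$ is
$$\mathbb P_n\xi_j(\delta-R)=\mathbb P_n\xi_j\delta-\hat\pi b-\mathbb P_n\zeta_j(b)Q+O(b^2),\tag{2}$$
uniformly in $\theta$. The first term estimates $\kappa_j$. By Lemma 1, the population version of the third term can only help. Any harm from conditioning comes from the sampling error in that term.

### 3.4 Properties on Sample Level

Recall $\kappa_n^*$ from (1), and fix $\varepsilon\in(0,1)$.

**Theorem 1.** Under Conditions 1–3, the following hold with probability tending to one.

1. Every regular candidate with $|\kappa_j|\ge(1+\varepsilon)\kappa_n^*$ outranks every inactive candidate, under both CS-MPLE and CS-PLIK.
2. Every inactive candidate has $|\hat\beta_j|\le(1+\varepsilon)\kappa_n^*/\pi$.

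**Theorem 2.** For every $K\ge1$, $\pi\in(0,1)$ and sequence $p\to\infty$ with $\log p=o(n)$, there are Cox models satisfying Conditions 1–3 with the following properties.

1. The covariates are independent. Exactly three are active, and $\mathcal C$ consists of one of these three.
2. An active regular candidate has signal $\kappa_j\sim(1-\varepsilon)\kappa_n^*$.
3. With probability bounded away from zero for large $n$, at least $p^{1-\varepsilon}$ inactive candidates outrank it under each of CS-MPLE, CS-PLIK and CS-Wald.

If the signal in part 2 is replaced by $(1-\varepsilon)Kc(\pi)/\log(n/\log p)$, the models can be chosen so that the probability in part 3 tends to one.

The two signals in Theorem 2 coincide when $\log p\ge\sqrt n$, and they never differ by more than a factor of two.

The change of regime at $\log p=\sqrt n$ reflects two ways of failing. A group of about $\log p$ influential patients can lift the score of a noise variable by $Kc(\pi)/\log(n/\log p)$. A single influential patient can lift it by $Kc(\pi)/\log n$ and lower the score of the active variable by the same amount.

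### 3.5 Recovering the Usual Rate

The loss can be removed by limiting large residuals, an idea from robust Cox regression (Bednarski, 1993; Sasieni, 1993).

Split the sample into halves. From the first half obtain any coefficient vector $\tilde\theta$ and any nondecreasing $\tilde\Lambda\ge0$, for example by fitting the Cox model on $\mathbf Z_{\mathcal C}$. Fix $B\ge1$. On the second half, of size $n_2$, form the vector $\mathbf e$ with entries
$$e_i=\delta_i-\min\{\exp(\tilde\theta^{\rm T}\mathbf Z_{i,\mathcal C})\tilde\Lambda(X_i),\,B\}.$$
Let $\Pi$ be the least squares projection on the intercept and the columns in $\mathcal C$, and let $\mathbf z_j$ be column $j$, both for the second half. *Capped screening* ranks candidates by $n_2^{-1}|\mathbf z_j^{\rm T}(I-\Pi)\mathbf e|$.

**Theorem 3.** Assume Conditions 1 and 2. There is a constant $c_1$, depending only on $K$, such that the following hold with probability tending to one.

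1. If $\mathcal C=\emptyset$, every regular candidate with $|\kappa_j|\ge c_1\sqrt{\log(np)/n}$ outranks all inactive candidates under the MPLE and PLIK statistics.
2. For any $\mathcal C$, every regular candidate with $|\kappa_j|\ge c_1B\sqrt{\{q+\log(np)\}/n}$ outranks all inactive candidates under capped screening.

The rate in part 1 is the familiar one. We prove it because we need it with no bound on $\boldsymbol\alpha$, so that it applies to the models of Theorem 2.

The cap changes little when the model on $\mathbf Z_{\mathcal C}$ is correct. The population residual is then a censored unit exponential, which the cap alters by at most $2e^{-B}$ in mean square.

## 4 The Least Favourable Model

Let $\omega=W\{(1-\pi)/(e\pi)\}$ and $\nu=\omega/(1+\omega)$. Then
$$\pi\omega e^{1+\omega}=1-\pi,\qquad c(\pi)=\pi(1+\omega).\tag{3}$$
For $D>0$, let $F_0$ have density $\pi\nu e^{-\nu y}$ at the point $1+\omega+y$, $0\le y\le D$. This part has mass $\pi_D=\pi(1-e^{-\nu D})$. The remaining mass of $F_0$ is at zero. For $0\le h<1-\pi$, define $\lambda>0$ by
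$$(1-h)\{\pi_D+(1-\pi_D)(1-e^{-\lambda})\}=\pi .$$

**A limiting population.** Take independent $V\sim F_0$ and $H\sim{\rm Bernoulli}(h)$. Subjects with $H=0$ and $V>0$ fail first, in decreasing order of $V$. Those with $H=0$ and $V=0$ then fail at rate $\lambda$ for one unit of time, after which everyone left is censored. The event rate is $\pi$.

Let $u(\theta)=\mathrm E[\delta\{V-\bar V(X;\theta)\}]$ be the population score for $V$, where $\bar V(t;\theta)$ is the $e^{\theta V}$-weighted mean of $V$ among subjects at risk at time $t$. This score is nonincreasing in $\theta$ and continuous in $(\theta,h)$.

To bound $u(1)$ at $h=0$, first reduce the mass at zero to $1-\pi$. By (3), the function $\Psi(x)=\int_{[0,x]}e^v\,dF_0(v)$ becomes
$$\Psi(x)=(1-\pi)\exp\{(x-1-\omega)_+/(1+\omega)\},\qquad 0\le x\le1+\omega+D.$$
A subject failing with $V=x>0$ exceeds the weighted risk-set mean by
$$\frac{\int_0^x\Psi(s)\,ds}{\Psi(x)}=1+\omega .$$
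Restoring the mass at zero only increases this gap, and failures with $V=0$ contribute nothing. Hence $u(1)\ge\pi_D(1+\omega)$ at $h=0$.

At $h=0$ we also have $\lambda\to0$ as $D\to\infty$. We may therefore fix a large $D$ and then a small $h>0$ such that
$$(1-\varepsilon)\,c(\pi)\Big(1+\frac{\lambda e^\lambda}{1-\pi}\Big)<u(1).\tag{4}$$

**The Cox models.** There are two designs:
$$\text{I: }\ a=\log(n/\log p),\ k=1;\qquad\qquad\text{II: }\ a=\log n,\ k=2 .$$
Let $g=\varepsilon/\{4\log(1+K^2)\}$. The following covariates are all independent.

- The known biomarker $V$ equals $a$ with probability $ge^{-a}$. Otherwise it is drawn from $F_0$.
- The protective gene $H$ is Bernoulli$(h)$.
- The target $Y$ and each of the $p-3$ inactive covariates equal $K$ with probability $1/(1+K^2)$, and $-1/K$ otherwise. They have mean zero and variance one.

Censoring occurs at time 1, and the hazard is
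$$\lambda\exp(aV-2a^2H+\gamma Y/a).\tag{5}$$
With $p_0=(1-h)(1-\pi_D)$, the constant $\gamma>0$ is defined by
$$p_0\lambda e^{-\lambda}\gamma=\kappa_0,\qquad \kappa_0=k(1-\varepsilon)Kc(\pi).$$

We use Design I when $\log p\ge\sqrt n$ and Design II otherwise, so that $k/a=1/L$. For the last assertion of Theorem 2 we use Design I for all $n$.

These data contain no contamination and no unmeasured variable. The gene $H$ has fixed prevalence, and its covariance with $\delta$ tends to $-h\pi\ne0$.

## 5 Discussion

Conditioning on a correctly identified biomarker can change the signal needed for screening from order $\sqrt{\log(np)/n}$ to order $1/\log(n/\log p)$. Under Conditions 1–3 it cannot do worse, and (1) gives the exact constant.

This does not contradict the theorem of HKL, because the range of $V$ and the coefficients in (5) grow with $n$. It shows that their boundedness assumptions cannot simply be dropped. Our result concerns the worst case, and it does not predict a loss for moderate hazard ratios. The warning sign is observable before screening begins: a few patients carry very large residuals in the fit on $\mathbf Z_{\mathcal C}$ alone.

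Two questions remain. For CS-Wald we have proved only the lower bound. We have also assumed bounded candidates, and the factor $K$ in (1) suggests that unbounded noise variables do more damage.

## 6 Appendix

The symbol $\lesssim$ hides constants depending only on $K$. In the proofs of Theorems 1 and 3, we change signs so that $\alpha_j\ge0$ for all regular candidates.

### 6.1 Proof of Proposition 1

By the definition of $\hat\Lambda$, every function $f$ on the event times satisfies
$$\sum_i\delta_if(X_i)=\sum_ie^{\eta_i}\int_{[0,X_i]}f\,d\hat\Lambda .$$
Take $f=\log\hat\Lambda$. The integral is then an upper Riemann sum for $\int_0^{\hat\Lambda(X_i)}\log x\,dx$, so
$$\mathbb P_n\delta\log\hat\Lambda(X)\ge\mathbb P_nR\{\log\hat\Lambda(X)-1\}.$$
Subjects with $R_i=0$ have $\delta_i=0$ and contribute zero. Substituting $\log\hat\Lambda(X)=\log R-\eta$ gives
$$\mathbb P_n(R-\delta)\log R\le\hat\pi-\mathbb P_n\eta(\delta-R)\le\hat\pi.\tag{6}$$

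Let $\omega$ satisfy (3) with $\hat\pi$ in place of $\pi$, and put
$$\phi(r,\delta)=(r-\delta)\{\log r+\omega+\log(1+\omega)\}+\frac{\delta\omega^2+(1-\delta)e^{-1-\omega}}{1+\omega}.$$
This function is convex in $r$. Its minimum is zero, attained at $r=1/(1+\omega)$ if $\delta=1$ and at $r=e^{-1-\omega}/(1+\omega)$ if $\delta=0$. For $r\ge1$ it is at least $(r-1)\log r$. By (6) and $\mathbb P_n(R-\delta)=0$,
$$\mathbb P_n(R-1)_+\log R\le\mathbb P_n\phi(R,\delta)\le\hat\pi+\frac{\hat\pi\omega^2+\hat\pi\omega}{1+\omega}=c(\hat\pi).\qquad\square$$

### 6.2 Proof of Proposition 2

Let $\eta^b=\theta_b^{\rm T}\mathbf Z_{\mathcal C}+b\xi$. For each event $k$, let $(w^b_{ki})_i$ be the probability vector on its risk set that is proportional to $e^{\eta_i^b}$. Then $R_i^b=\sum_kw_{ki}^b$.

Put $\Delta=\|\sqrt{R^b}-\sqrt{R^0}\|_n$. The reverse triangle inequality and the bound $4(\sqrt x-\sqrt y)^2\le(x-y)\log(x/y)$ give
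$$4\Delta^2\le\frac1n\sum_{k,i}(w^b_{ki}-w^0_{ki})\log\frac{w^b_{ki}}{w^0_{ki}}=\mathbb P_n(R^b-R^0)(\eta^b-\eta^0).$$
The normalizing constants cancel because $\sum_i(w^b_{ki}-w^0_{ki})=0$.

The first-order condition is $\mathbb P_n\mathbf Z_{\mathcal C}(\delta-R^b)=2\rho\theta_b$. The right side therefore equals
$$b\,\mathbb P_n\xi(R^b-R^0)-2\rho\|\theta_b-\theta_0\|^2 .$$
By Cauchy–Schwarz, this is at most $K|b|\Delta\|\sqrt{R^b}+\sqrt{R^0}\|_n\le2K|b|\Delta$. $\square$

### 6.3 Proof of Lemma 1

We have $\mu_j(0)=0$ and $\mu_j'(0)=1$. The second derivative is a third central moment under a tilted law, so $|\mu_j''|\le2K^3$. This proves the first claim.

Write $T=\inf\{t:\Lambda_0(t)\ge\mathcal Ee^{-\boldsymbol\alpha^{\rm T}\mathbf Z}\}$, where $\mathcal E$ is an independent unit exponential. Condition on $\mathbf Z_{\mathcal C}$, $\mathcal E$, $C$ and the other active covariates. By regularity, the law of $\xi_j$ is then its law given $\mathbf Z_{\mathcal C}$.

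If $\alpha_j>0$, then $\delta$ is nondecreasing in $\xi_j$, which gives $\kappa_j\ge0$. Also $f(\mathbf Z_{\mathcal C},X)=\varphi(\xi_j)$ for a nonincreasing function $\varphi$. Hence
$$\zeta_j(b)\varphi(\xi_j)\le\zeta_j(b)\varphi(\mu_j(b)),$$
and the right side has conditional mean zero. If $\alpha_j=0$, neither $\delta$ nor $\varphi$ depends on $\xi_j$. $\square$

### 6.4 Proof of Theorem 1

Let $\mathcal T$ be the set of regular candidates with $\kappa_j\ge(1+\varepsilon)\kappa_n^*$. They are active, so their $\xi_j$ are orthonormal. Bessel's inequality gives $\sum_{j\in\mathcal T}\kappa_j^2\le1$. Thus $|\mathcal T|=O(\log^2n)$.

We first show that residuals below a high truncation level are harmless, whatever the fitted model.

**Lemma 2.** There is a sequence $v=n^{o(1)}$ such that, with probability tending to one,
$$\begin{aligned}
|\mathbb P_n\zeta_j(b)\min(Q,B)|&\lesssim L^{-2}\,\mathbb P_nQ+BL^2(v+\log p)/n&&\text{for inactive candidates }j,\\
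\mathbb P_n\zeta_j(b)\min(Q,B)&\lesssim L^{-2}\,\mathbb P_nQ+BL^2v/n&&\text{for }j\in\mathcal T .
\end{aligned}$$
These bounds hold simultaneously for all $|b|\le1$, all $B>0$, and all $Q=e^{\theta^{\rm T}\mathbf Z_{\mathcal C}}\Lambda(X)$ with $\theta\in\mathbb R^q$ and $\Lambda\ge0$ nondecreasing.

*Proof.* We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). If a class of sets picks out at most $N$ subsets of any $2n$ points, then with probability at least $1-2/n$ all its members satisfy
$$|\mathbb P_nA-\mathrm PA|\le2\{\max(\mathrm PA,\mathbb P_nA)\log(4nN)/n\}^{1/2}.$$
Consequently, for every $0<s\le1$,
$$|\mathbb P_nA-\mathrm PA|\le s\,\mathrm PA+\frac{4\log(4nN)}{sn}.\tag{7}$$

*Step 1: a partition of time.* Let $\epsilon=L^{-2}$. We partition $[0,\infty)$ into cut points, including 0, and the open intervals they delimit. We choose the cuts so that, when $|\boldsymbol\alpha^{\rm T}\mathbf Z|\le\Gamma_n$, each open cell $(t,t')$ satisfies
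$$\mathrm P(t<U<t'\mid\mathbf Z)\le\epsilon\,\mathrm P(U>t\mid\mathbf Z)+1/n\qquad\text{for }U=C\text{ and }U=T.\tag{8}$$

For $C$, cut at $\inf\{t:\mathrm P(C>t)\le(1-\epsilon)^l\}$ for $1\le l\le\lceil\epsilon^{-1}\log n\rceil$. Within each cell, the survival function either stays within a factor $1-\epsilon$ or is at most $1/n$.

For $T$, take a grid of mesh at most $\epsilon/(2\log n)$ spanning $[-\Gamma_n-\log n,\Gamma_n+\log n]$. Cut once at each grid value attained by $\log\Lambda_0$. Let $x\le x'$ be the values of $\Lambda_0e^{\boldsymbol\alpha^{\rm T}\mathbf Z}$ at the ends of a cell. If $x\ge\log n$ or $x'\le1/n$, then (8) is immediate. Otherwise the cell lies within the range of the grid, and
$$x'-x\le x\{e^{\epsilon/(2\log n)}-1\}\le\epsilon,$$
which again gives (8).

The combined partition has $J=n^{o(1)}$ cells. By the independence of $C$, (8) implies
$$\mathrm P(t<X<t'\mid\mathbf Z)\le2\epsilon\,\mathrm P(X>t\mid\mathbf Z)+2/n.\tag{9}$$

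*Step 2: brackets for level sets.* Let $A=\{(z,x):e^{\theta^{\rm T}z}\Lambda(x)>r\}$, where $r>0$. Replace $\Lambda$ by its infimum or supremum on each cell to obtain sets $A_-\subseteq A\subseteq A_+$.

Fix $z$. Since $\Lambda$ is monotone, the section of $A_+\setminus A_-$ at $z$ is either empty or one open cell $(t,t')$. In the latter case the section of $A_+$ contains $(t,\infty)$. So (9) and Condition 3 give $\mathrm P(A_+\setminus A_-)\le2\epsilon\,\mathrm PA_++3/n$. For large $n$ it follows that
$$\mathrm P(A_+\setminus A_-)\lesssim\epsilon\,\mathrm PA_-+1/n.\tag{10}$$

*Step 3: uniform deviations.* Over each cell, $A_\pm$ is a half-space in $z$, possibly empty or all of $\mathbb R^q$. These sets therefore pick out at most $(2n+1)^{J(q+1)}$ subsets of $2n$ points. Put $v=J(q+1)\log n=n^{o(1)}$. Applying (7) with $s=1/2$ to these sets and their differences, and using (10), gives
$$\mathrm PA_-\lesssim\mathbb P_nA+v/n,\qquad\mathbb P_n(A\setminus A_-)\lesssim\epsilon\,\mathbb P_nA+v/n.\tag{11}$$

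Next apply (7) with $s=\epsilon$ to the sets $A_-\cap\{\pm\zeta_j(b)>y\}$, where $y\ge0$ and $b\in n^{-1}\mathbb Z\cap[-1,1]$. Here $\log(4nN)\lesssim v'$, with $v'=v$ when $j$ ranges over $\mathcal T$ and $v'=v+\log p$ when it ranges over inactive candidates. The variables $\zeta_j(b)$ are bounded, so integrating in $y$ gives
$$|(\mathbb P_n-\mathrm P)\zeta_j(b)1_{A_-}|\lesssim\epsilon\,\mathrm PA_-+v'/(\epsilon n).$$
They are also Lipschitz in $b$, so this bound extends to all $|b|\le1$.

By Lemma 1, $\mathrm E\,\zeta_j(b)1_{A_-}$ is zero for inactive $j$ and nonpositive for $j\in\mathcal T$. Together with (11), this gives
$$\mathbb P_n\zeta_j(b)1_A\lesssim\epsilon\,\mathbb P_nA+v'/(\epsilon n).$$
For inactive $j$ the same bound holds for the absolute value. Integrating over $0<r<B$ proves the lemma. $\square$

*The large residuals.* Let $M=2(1+\varepsilon)K/\pi$, and consider $|b|\le M/L$. For $\rho>0$, let $S_j(b)$ be the derivative of the penalized profile
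$$\ell_j^\rho(b)=\max_\theta\{\ell(\theta^{\rm T}\mathbf Z_{\mathcal C}+b\xi_j)-\rho\|\theta\|^2\}.$$
It equals the score (2) at $\theta_b$. All estimates below hold on one event of probability tending to one, uniformly in $j$, $b$ and $\rho$.

The residuals $R^0$ are the same for every $j$, and $\mathbb P_n\eta^0(\delta-R^0)=2\rho\|\theta_0\|^2\ge0$. Choose $\iota\in(0,1)$ with $(1-\iota)^{-1}=1+\varepsilon/3$. Set
$$B=e^{(1-\iota)L},\qquad t_l=K\,\mathbb P_n(R^0-B^l)_+,\quad l=1,2.$$
For all $r\ge0$,
$$(r-B)_++(r-B^2)_+\le\frac{(r-1)_+\log r}{\log B}.$$
Proposition 1 therefore bounds the two tails jointly:
$$t_1+t_2\le\{1+\varepsilon/3+o(1)\}\kappa_n^*.\tag{12}$$

On $\{R^b>LB^l\}$ we have $\sqrt{R^b}\le(1-L^{-1/2})^{-1}(\sqrt{R^b}-B^{l/2})_+$. Also $(\sqrt r-B^{l/2})_+^2\le(r-B^l)_+$. By Proposition 2 and (12),
$$\mathbb P_nR^b1(R^b>LB^l)\le\frac{\{(t_l/K)^{1/2}+K|b|/2\}^2}{(1-L^{-1/2})^2}=\frac{t_l}K+o(1/L).$$
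For large $n$, we have $Q\le2R^b$ and $|\zeta_j(b)|Q\le(K+2|b|)R^b$. Hence
$$\mathbb P_n|\zeta_j(b)|(Q-2LB^l)_+\le t_l+o(1/L).\tag{13}$$

*The remaining terms.* For inactive candidates, apply Lemma 2 at level $2LB$. Since $(v+\log p)/n\le2e^{-L}$ eventually, its bound is $O(L^{-2}+L^3e^{-\iota L})=o(1/L)$. For $j\in\mathcal T$, apply it at level $2LB^2$. Since $B^2\le n^{1-\iota}$, the bound is again $o(1/L)$.

Hoeffding's inequality gives, uniformly over regular candidates,
$$\mathbb P_n\xi_j\delta=\kappa_j+O\big(\sqrt{\log(np)/n}\big)=\kappa_j+o(1/L).$$
Insert these estimates and (13) in (2), and use (12). For large $n$,
$$\begin{aligned}
|S_j(b)+\pi b|&\le t_1+\varepsilon\kappa_n^*/6&&\text{for inactive }j,\\
S_j(b)+\pi b&\ge\kappa_j-t_2-o(1/L)\ge t_1+\varepsilon\kappa_n^*/2&&\text{for }j\in\mathcal T.
\end{aligned}\tag{14}$$

*Conclusion.* With the sample fixed, let $\rho\downarrow0$ along a sequence on which $t_1$ converges, say to $t$. Then $\ell_j^\rho\to\ell_j$ pointwise. Integrating (14) and passing to the limit shows that the one-sided derivatives of $\ell_j$ on $(-M/L,M/L)$ satisfy (14) with $t$ in place of $t_1$.

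Put $x_0=t+\varepsilon\kappa_n^*/6$ and $x_1=t+\varepsilon\kappa_n^*/2$. By (12),
$$x_0<x_1\le(1+\varepsilon)\kappa_n^*<\pi M/L.$$
By concavity, every inactive candidate has
$$|\hat\beta_j|\le x_0/\pi,\qquad\sup_b\ell_j(b)-\ell_j(0)\le x_0^2/(2\pi).$$
For $j\in\mathcal T$, these statistics are at least $x_1/\pi$ and $x_1^2/(2\pi)$. This proves both parts. $\square$

### 6.5 Proof of Theorem 2

Consider model (5). Its linear predictor is $O(a^2)=O(\log^2n)$, and its event rate tends to $\pi$. Thus Conditions 1–3 hold, and $Y$ is regular.

Let $G$ be the set of subjects with $V=a$. In Design I, $\mathrm E|G|=g\log p\to\infty$, and the censored fraction of $G$ tends to $h$ in probability. In Design II, we condition throughout on the event
$$\Omega_n=\{G\text{ has exactly one member, who is censored and has }Y=K\}.$$
Its probability tends to $ge^{-g}h/(1+K^2)>0$. In both designs, $G$ and its censored part each make up a fraction of exact order $e^{-a}$ of the sample, with probability tending to one.

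Call an inactive column *aligned* if it equals $K$ on all of $G$. Below, $\xi$ denotes either $Y$ or one inactive column conditioned to be aligned. Fix $M>Ku(1)/\pi$. All estimates are uniform over $|b|\le M/a$, and constants may depend on the fixed parameters of the construction.

Given $G$, the other subjects are independent and have the law conditional on $V\ne a$. Write $\mathrm E_0$ for expectation under this law. For polynomials $f$ from a fixed finite list,
$$\mathbb P_n\{f(V,\xi)e^{\theta V+b\xi}1(X\ge t)1_{G^c}\}=\mathrm E_0\{f(V,\xi)e^{\theta V+b\xi}1(X\ge t)\}+o_p(1/a),\tag{15}$$
uniformly in $t\in[0,1]$ and $\theta\in[0,2]$. Indeed, these functions are products of a bounded Lipschitz family and indicators of half-lines. They have a bounded uniform entropy integral, so the expected supremum of their empirical error is $O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Omitting $G$ costs $O_p(e^{-a})$, and $a\le\log n$.

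All censored subjects are at risk at every event. So, for $\theta\ge0$,
$$\text{each jump of }\hat\Lambda\text{ is at most }\frac{e^{K|b|}}{n(1-\hat\pi)}.\tag{16}$$

*Step 1: the expected events absorbed by $G$.* Let $\sigma(t)$ be the share of $G$ in the weighted risk set at time $t$, and put
$$m=\mathbb P_nR1_G=\mathbb P_n\delta\sigma(X).$$
Let $\bar V_n(t)$ be the weighted mean of $V$ over subjects outside $G$ who are at risk. The full weighted mean is $\sigma(t)a+\{1-\sigma(t)\}\bar V_n(t)$, and $\bar V_n$ is bounded. The score for $\theta$ is therefore
$$\mathbb P_n\delta\{V-\bar V_n(X)\}1_{G^c}-\{a+O(1)\}m+O_p(ae^{-a}).\tag{17}$$

The first term converges in probability to $u(\theta)$, uniformly on $[0,2]$. To see this, generate each survival time by dividing a unit exponential by (5). For two independent subjects outside $G$, the indicators $\delta$ and $\delta1(X'\ge X)$ converge almost surely to those of the limiting population in Section 4. Then (15), the law of large numbers and dominated convergence give pointwise convergence. Monotonicity in $\theta$ and continuity of $u$ make it uniform.

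Fix $\iota\in(0,1)$. At $\theta=1-\iota$, (16) gives $m=O_p(e^{-\iota a})$, so (17) tends to $u(1-\iota)\ge u(1)>0$. At $\theta=1+\iota$, the censored members of $G$ dominate every risk set. Then $m\to\pi$ and (17) tends to $-\infty$. The maximizing $\theta$ thus tends to 1 in probability. Setting (17) to zero gives
$$am\to u(1)\quad\text{in probability}.\tag{18}$$
From now on, $R$, $Q$ and $\hat\Lambda$ refer to this profile fit, and $S(b)$ is the profile score (2).

*Step 2: an aligned column.* Outside $G$, the column has mean zero and is independent of $(V,X,\delta)$. Hence $\mathbb P_n\xi\delta=o_p(1/a)$. By (15) and (16),
$$\mathbb P_n\zeta(b)Q1_{G^c}=\int\mathbb P_n\{\zeta(b)e^{\theta V}1(X\ge t)1_{G^c}\}\,d\hat\Lambda(t)=o_p(1/a).$$
On $G$ we have $\zeta(b)Q=\{K-\mu(b)\}R$. So (2) and (18) give
$$aS(x/a)=-Ku(1)-\pi x+o_p(1),\qquad|x|\le M.\tag{19}$$

*Step 3: the target.* Uniformly in $t\in[0,1]$ and $\theta\in[0,2]$,
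$$-\mathrm E_0\{Ye^{\theta V}1(X\ge t)\}=p_0\lambda te^{-\lambda t}\gamma/a+O(a^{-2}).\tag{20}$$
There are three contributions.

- Subjects with $V=0$ and $H=0$ give the main term, by Taylor expansion.
- Subjects with $H=1$ have exponentially small failure probability, and $\mathrm EY=0$.
- For $V>0$ and $H=0$, condition on the unit exponential. The event $X\ge t$ says that $V$ lies below a threshold, which $Y$ shifts by $O(a^{-2})$. Since this part of $F_0$ has bounded density and $\mathrm EY=0$, the contribution is $O(a^{-2})$.

Taking $t=1$ and $\theta=0$ in (20) shows that $a\,\mathrm E(Y\delta)\to\kappa_0$. This is the required signal.

The main term of (20) lies between $0$ and $e^\lambda t\kappa_0/a$. By (16),
$$\int t\,d\hat\Lambda(t)\le\frac{e^{K|b|}\,\mathbb P_n\delta X}{1-\hat\pi}\le\frac{\lambda}{1-\pi}+o_p(1).$$
The last inequality holds because failures with $V>0$ occur at times tending to zero, while failures with $V=0$ have limiting probability at most $\lambda$.

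Since $Y$ takes two values and $\zeta(b)$ has mean zero, $\zeta(b)$ is a nonrandom multiple $1+O(b)$ of $Y$. Integrating (15) and (20) against $d\hat\Lambda$ yields
$$o_p(1)\le-a\,\mathbb P_n\zeta(b)Q1_{G^c}\le\kappa_0\frac{\lambda e^\lambda}{1-\pi}+o_p(1).\tag{21}$$

We now treat $G$. In Design I, $|G|\to\infty$, and a fraction $h+o_p(1)$ of $G$ stays at risk throughout. Also $\mathrm E\{Y1(X\ge t)\mid V=a\}=O(1/a)$ uniformly in $t$, because $x\mapsto\exp(-e^x)$ is Lipschitz. The uniform law of large numbers over half-lines shows that the average of $Y$ over members of $G$ at risk is $o_p(1)$, uniformly in $t$. All members of $G$ have the same $V$, so $\mathbb P_n\zeta(b)Q1_G=o_p(m)$.

In Design II, this term equals $\{K-\mu(b)\}m$. By (18), in both designs,
$$a\,\mathbb P_n\zeta(b)Q1_G\to(k-1)Ku(1).$$

Combining this with (2) and (21), we find that $aS(x/a)+\pi x$ lies within $o_p(1)$ of the interval
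$$\Big[\kappa_0-(k-1)Ku(1),\ \ \kappa_0\Big(1+\frac{\lambda e^\lambda}{1-\pi}\Big)-(k-1)Ku(1)\Big].$$
By (4) and $\kappa_0>0$, this interval lies strictly inside $(-Ku(1),Ku(1))$ for $k=1,2$. Thus there is a constant $\bar\kappa<Ku(1)$ such that the target satisfies
$$|aS(x/a)+\pi x|\le\bar\kappa+o_p(1),\qquad|x|\le M.\tag{22}$$

*Step 4: the three statistics.* By (19) and concavity, an aligned column has $a|\hat\beta|\to Ku(1)/\pi$, and $a^2$ times its likelihood gain tends to $K^2u(1)^2/(2\pi)$. By (22), the corresponding quantities for $Y$ are at most $\bar\kappa/\pi+o_p(1)$ and $\bar\kappa^2/(2\pi)+o_p(1)$.

For CS-Wald, the profile curvature is
$$\min_y\mathbb P_n\{\delta\,\mathrm{Var}_X(\xi-yV)\},$$
where $\mathrm{Var}_t$ denotes variance in the weighted risk set at time $t$. For $Y$, it is at most
$$\mathbb P_nY^2R=\hat\pi+(K-1/K)\,\mathbb P_nYR=\pi+o_p(1),$$
since $\mathbb P_nYR=\mathbb P_nY\delta-S(b)=o_p(1)$.

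For an aligned column, $\mathrm{Var}_t$ is at least $1-\sigma(t)$ times the weighted variance outside $G$. By (15), outside $G$ the weighted variance of $\xi$ tends to 1 and its covariance with $V$ tends to 0, uniformly in $t$. The variance of $V$ stays bounded away from zero, because protected subjects remain at risk across the support of $F_0$. The curvature is therefore at least $(\hat\pi-m)\{1+o_p(1)\}=\pi+o_p(1)$.

So an aligned column outranks $Y$ under all three statistics with probability tending to one.

*Step 5: counting.* With probability tending to one, $|G|\le2g\log p$. Each inactive column is then aligned with probability
$$(1+K^2)^{-|G|}\ge p^{-\varepsilon/2}.$$
Condition on the outcomes and the three active covariates. The inactive columns are then independent and identically distributed. By Step 4 and Markov's inequality, with probability tending to one an aligned column has conditional probability at least $1/2$ of outranking $Y$ under all three statistics.

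The number of columns that do so then dominates a ${\rm Binomial}(p-3,\,p^{-\varepsilon/2}/2)$ variable. This exceeds $p^{1-\varepsilon}$ with probability tending to one. The conclusion is unconditional in Design I and conditional on $\Omega_n$ in Design II. $\square$

### 6.6 Proof of Theorem 3

Let $r_n=\sqrt{\log(np)/n}$, which tends to zero.

*Part 1.* Here $Q=\hat\Lambda(X)$, so
$$\mathbb P_n\zeta_j(b)Q=\frac1n\sum_i\delta_i\frac{\sum_{l:X_l\ge X_i}\zeta_{lj}(b)}{\sum_{l:X_l\ge X_i}e^{b\xi_{lj}}}.$$
Condition on subject $i$ and on the membership of its risk set, of size $N_i$. The other terms of the numerator are independent and bounded. By Lemma 1, their mean is nonpositive, and it is zero for inactive $j$.

Apply Hoeffding's inequality and a union bound over $i$, $j$ and a grid of mesh $1/n$ for $|b|\le1$. With probability tending to one, every numerator is $\lesssim\sqrt{N_i\log(np)}$. The bound is two-sided for inactive $j$, and Lipschitz continuity extends it off the grid.

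The denominator is at least $e^{-K}N_i$. Event times are almost surely distinct, so the corresponding $N_i$ are distinct. Hence
$$\mathbb P_n\zeta_j(b)Q\lesssim\frac1n\sum_{N=1}^n\sqrt{\log(np)/N}\lesssim r_n,$$
again two-sided for inactive $j$. Hoeffding's inequality also gives $|\mathbb P_n\xi_j\delta-\kappa_j|\lesssim r_n$ uniformly over regular $j$.

By (2), there is a constant $c_2$, depending only on $K$, with the following property. For any fixed $M$, with probability tending to one and for all $|b|\le Mr_n$,
$$|\ell_j'(b)+\pi b|\le c_2r_n\ \text{ for inactive }j,\qquad\ell_j'(b)+\pi b\ge\kappa_j-c_2r_n\ \text{ for regular }j.$$
Take $c_1\ge3c_2$ and conclude as in the last paragraph of Section 6.4.

*Part 2.* We have $(I-\Pi)\mathbf z_j=(I-\Pi)\boldsymbol\xi_j$ and $|e_i|\le B$. Condition on the first half of the sample. By Lemma 1 with $b=0$, $\mathrm E(\xi_{ij}e_i)$ is zero for inactive $j$ and at least $\kappa_j$ for regular $j$. By Hoeffding's inequality, with probability tending to one, all the averages $n_2^{-1}\boldsymbol\xi_j^{\rm T}\mathbf e$ are within $O(Br_n)$ of these means.

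Given the columns in $\mathcal C$, the entries of $\boldsymbol\xi_j$ are independent, centred and bounded. The unit sphere in the range of $\Pi$ has a $1/2$-net with at most $5^{q+1}$ points. Hoeffding's inequality on this net gives, with probability tending to one,
$$\max_j\|\Pi\boldsymbol\xi_j\|\lesssim\sqrt{q+\log(np)},$$
where the maximum is over regular candidates. Therefore
$$n_2^{-1}|\boldsymbol\xi_j^{\rm T}\Pi\mathbf e|\lesssim B\sqrt{\{q+\log(np)\}/n}.$$
A sufficiently large $c_1$ separates the two groups of candidates. $\square$
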